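# Targeting Treatment by Need: The Exact Minimax Regret Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A policymaker assigns a treatment according to how people would fare without it, and knows only the marginal distributions of the treated and control outcomes. We solve her minimax regret problem for arbitrary marginals with finite means. The problem reduces to maximizing an explicit concave function of two variables. An optimal rule treats everyone below one rank, treats no one above a second rank, and phases the treatment out in between. For continuous outcomes with interval support, the phase-out rate is the reciprocal of an interquantile range of the treated outcome. The best eligibility cutoff has at most twice the optimal regret, and this factor is sharp. The maximin cutoff can be worse by an arbitrary factor. We also solve the problem when welfare counts winners and losers.

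## 1 Introduction

Programs are often targeted by need: credit goes to the poor, and preventive care to patients at high risk. An experiment does not reveal how the effect of a program varies with the outcome that a person would have had without it. Kaji and Cao (2023) derived sharp bounds on the average effect and on the share of winners in subgroups defined by that outcome. They then asked who should be treated, and chose the eligibility cutoff that maximizes the lower bound on welfare.

That criterion guards against harm but ignores forgone gains. For utilitarian welfare, it selects the cutoff that would be best under rank invariance, the assumption that the bounds were designed to avoid. The standard criterion that weighs both errors is minimax regret (Manski, 2004, 2007). It cannot be applied one subgroup at a time, because a high treated outcome attributed to one subgroup is no longer available to another. One has to solve a game between all assignment rules and all joint distributions with the given marginals.

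This paper solves that game. Let $Y_0$ and $Y_1$ denote the control and treated outcomes. We show that there are ranks $a<b$ of $Y_0$ such that it is optimal to treat everyone below $a$ and no one above $b$. In the continuous case, the probability of treatment in between obeys
$$
\frac{d}{dy}P(\text{treat}\mid Y_0=y)=-\frac{1}{f-g},
$$
where $f$ and $g$ are an upper and a lower quantile of $Y_1$ that move with $y$. All of $a$, $b$, $f$, and $g$ are explicit functions of two numbers, which maximize a concave function. Monotonicity of the rule is a conclusion. Priority for the needy emerges with no preference for equality and no assumption that they gain more.

The decision problem goes back to Manski (1998), who studied a planner who observes covariates that the experiment did not record, and determined the dominated rules for a binary outcome and a binary covariate. Cross and Manski (2002) characterized the related identified set of regressions, and Manski (2018) discussed its use in medicine. Exact minimax regret rules under partial identification are known for a choice between two policies (Manski, 2007; Stoye, 2012; Yata, 2021; Montiel Olea, Qiu, and Stoye, 2023). Explicit individualized rules typically rely on a rectangular identified set, which splits the problem across covariate values (D'Adamo, 2021; Cui and Han, 2023, Assumption RC). Kallus and Zhou (2021) allowed linked constraints, measured regret against a baseline policy, and optimized numerically. Our identified set is infinite-dimensional and not rectangular, and treating it as rectangular can inflate regret without bound. We know of no earlier solution for it.

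Our solution is also related to martingale optimal transport. Hobson and Neuberger (2012) maximized $\mathbb E|Y_1-Y_0|$ subject to $\mathbb E[Y_1\mid Y_0]=Y_0$ and found an optimizer carried by two increasing maps; see also Beiglböck and Juillet (2016). Hobson and Klimmek (2015, Section 7.1) made it explicit when the supports of the marginals are separated. Our least favorable distribution has this two-map form between $a$ and $b$, and our phase-out rate parallels the hedging formula of Hobson and Klimmek. Here the martingale property and the region where it holds are derived rather than imposed, and the marginals need be neither ordered nor separated.

Section 2 gives examples, and Section 3 states the solution. Section 4 applies it to simpler rules and to estimated marginals. Section 5 lists what remains open. Appendix A contains the proofs.

## 2 Motivating Examples

**Example 1 (Means-tested credit).** An agency observes household wealth and takes it as the wealth that would prevail without a loan. An experiment supplies the distribution of wealth with access to loans. This is the policy exercise of Kaji and Cao (2023, Section 4.2). A per-capita cost of treatment is handled by adding it to $Y_0$.

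**Example 2 (A risk score missing from the trial).** A physician observes patient characteristics $X$ and knows from a registry the mean outcome under usual care given $X$. A trial in the same population reports the distribution of outcomes under a new drug, but did not record $X$. The registry score plays the role of $Y_0$, so no potential outcome needs to be observed in advance.

**Example 3 (Counting winners and losers).** An official cares about how many people a reform helps and how many it hurts, and may weigh a loser more than a winner. Her welfare depends on the subgroup proportions of winners and losers.

## 3 Main Results

### 3.1 Setting

For $j=0,1$, let $Y_j$ have cdf $F_j$, left-continuous quantile function $Q_j$, and finite mean $\mu_j$. Write $L_j(t)=\int_0^tQ_j(u)\,du$ and $[x]_+=\max\{x,0\}$. At $0$ and $1$, $Q_j$ is defined by its limits, which may be infinite, and $0\cdot\infty=0$.

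Let $U$ be a uniformly distributed rank with $Y_0=Q_0(U)$, and let $\Delta=Y_1-Y_0$. Denote by $\mathcal P$ the set of joint distributions of $(U,Y_1)$ with these marginals. We assume *overlap*:
$$
P\bigl(Q_1(0)<Y_0<Q_1(1)\bigr)>0.
$$
Without overlap, the weak sign of everyone's effect is known and the problem is trivial.

### 3.2 Definition of Regret

A *rule* is a Borel function $\pi:(0,1)\to[0,1]$ giving the probability of treatment at each rank. Its welfare under $P\in\mathcal P$ is $\int\pi\tau_P$, where $\tau_P(u)=\mathbb E_P[\Delta\mid U=u]$. A planner who knew $P$ would obtain $\int[\tau_P]_+$. Define
$$
R(\pi)=\sup_{P\in\mathcal P}\int_0^1\bigl([\tau_P(u)]_+-\pi(u)\tau_P(u)\bigr)du,\qquad R^*=\inf_\pi R(\pi).
$$
A rule is *minimax* if $R(\pi)=R^*$. Lemma 1 in the appendix shows that
$$
R(\pi)=\sup_{P\in\mathcal P}\mathbb E_P\bigl[[\Delta]_+-\pi(U)\Delta\bigr].\tag{1}
$$
Thus maximum regret is unchanged if the benchmark knows every individual effect.

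This setting covers Example 2 when $X$ is an atomless random vector, since $U$ can then be taken to be a function of $X$. The proof of (1) applies equally to rules based on $X$. Such rules offer no improvement, because the supremum includes the distributions under which $Y_1$ is independent of $X$ given $U$.

### 3.3 Utilitarian Welfare

#### 3.3.1 Statement

Think of $p$ as the share of winners, and of $z$ as the mass of winners with rank below $t$. The latter lies in the Fréchet interval
$$
I(t,p)=\bigl[\,[t+p-1]_+,\ \min\{t,p\}\,\bigr].
$$
Define
$$
G(t,p,z)=L_1(t-z)+L_1(1-p+z)-L_0(t).
$$
This function is convex in $(p,z)$. It is nondecreasing in $z\in I(t,p)$, and equals $L_1(1-p)+L_1(t)-L_0(t)$ at the left endpoint. Hence, on the convex set
$$
\mathcal K=\Bigl\{(p,k):0\le p\le1,\ \ k\ge L_1(1-p)+\max_{0\le t\le1}[L_1(t)-L_0(t)]\Bigr\},
$$
we may define
$$
s_{p,k}(t)=\max\{z\in I(t,p):G(t,p,z)\le k\}
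$$
and
$$
V(p,k)=\mu_1-p\mu_0-k+\int_{(0,1)}\bigl(s_{p,k}(t)-pt\bigr)\,dQ_0(t).\tag{2}
$$
The integral converges because its integrand is at most $\min\{t,1-t\}$ in absolute value.

Next, let $\mathcal S$ be the set of nondecreasing 1-Lipschitz functions $s$ on $[0,1]$ with $s(0)=0$. For $s\in\mathcal S$, let $\sigma$ be its derivative, let $p=s(1)$, and put
$$
f(u)=Q_1(1-p+s(u)),\qquad g(u)=Q_1(u-s(u)).
$$
Let $P_s$ be the distribution under which, given $U=u$, we have $Y_1=f(u)$ with probability $\sigma(u)$ and $Y_1=g(u)$ otherwise. The first branch uses exactly the top $p$ of $F_1$ and the second uses the rest, so $P_s\in\mathcal P$.

To accommodate gaps in the support of $Y_1$, call Borel functions $\tilde f,\tilde g$ *versions* of $f,g$ if they replace each quantile $Q_1(r)$, $0<r<1$, by a point of $[Q_1(r),Q_1(r+)]$, which may depend on $u$.

Finally, every nonincreasing rule is almost everywhere (a.e.) of the form $\pi_\nu(u)=\nu((u,1])$, where $\nu$ is the distribution of a random cutoff in $[0,1]$.

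**Theorem 1 (Minimax regret targeting).** *The function $V$ is concave, and*
$$
R^*=\max_{(p,k)\in\mathcal K}V(p,k).
$$
*The maximizer is unique if $F_1$ is continuous. In all cases, there is a maximizer $(p,k)$ for which $s=s_{p,k}$ has the following properties.*

*(i) We have $s\in\mathcal S$. The set $\{t:G(t,p,s(t))=k\}$ is an interval $[a,b]$ with $a<b$. Moreover, $s(t)=t$ for $t\le a$ and $s(t)=p$ for $t\ge b$.*

*(ii) The effect $\tau_{P_s}$ is a.e. nonnegative on $(0,a)$, zero on $(a,b)$, and nonpositive on $(b,1)$. The distribution $P_s$ attains the maximum in*
$$
R^*=\max_{P\in\mathcal P}\Bigl\{\mathbb E_P[\Delta]_+-\int_0^1[\tau_P(u)]_+du\Bigr\}.\tag{3}
$$

*(iii) A nonincreasing minimax rule exists. The rule $\pi_\nu$ is minimax if and only if $\nu([a,b])=1$ and there are versions with $\int[(1-t)|\tilde f(t)|+t|\tilde g(t)|]\,d\nu(t)<\infty$ such that*
$$
M(u)=\int_{[0,u)}\tilde f\,d\nu+\int_{[u,1]}\tilde g\,d\nu\tag{4}
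$$
*satisfies $M\ge Q_0$ on $(0,a)$, $M=Q_0$ on $(a,b)$, and $M\le Q_0$ on $(b,1)$.*

For continuous outcomes, the condition in (iii) can be solved in closed form, and it describes all minimax rules.

**Theorem 2 (The phase-out formula).** *Suppose that $F_1$ and $Q_0$ are continuous. Up to null sets, every minimax rule equals $1$ on $(0,a)$, equals $0$ on $(b,1)$, is continuous on $(0,1)$, and satisfies*
$$
\pi(u_1)-\pi(u_2)=\int_{u_1}^{u_2}\frac{dQ_0(t)}{Q_1(1-p+s(t))-Q_1(t-s(t))},\qquad a<u_1<u_2<b.\tag{5}
$$
*The minimax rule is therefore unique unless $(a,b)=(0,1)$. That case requires $\mu_1=\mu_0$, and then every rule satisfying (5) is minimax.*

If $F_0$ is also continuous, the rule is strictly decreasing on $(a,b)$. No deterministic rule is then minimax. This includes universal treatment, even when every quantile treatment effect is positive.

The solution balances two indifference conditions. Nature gives the highest and lowest treated outcomes to the subgroup $\{a<U<b\}$, mixed so that the mean effect at each rank is zero. The planner is then indifferent, and integrating this condition gives $G=k$. In turn, the planner withdraws treatment at the rate that makes nature indifferent about moving a winner to a neighboring rank. This gives (5). The main work is to show that these conditions hold on a single interval, and that the slope constraints on $s$ can be dropped without changing the value.

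Equation (3) is also an identification result. It says that $\max V$ is the sharp upper bound on the gain from treating exactly the winners, relative to the best means test.

#### 3.3.2 Uniform Distribution Example

Let $Y_0\sim U(0,1)$ and $Y_1\sim U(\delta,1+\delta)$ with $0<\delta<1/(2e)$. Every quantile treatment effect equals $\delta$, so the maximin cutoff treats everyone. The minimax rule has
$$
a=\delta+\frac1{2e},\qquad b=1+\delta-\frac1{2e},\qquad R^*=\frac1{4e},
$$
and on $(a,b)$ it is
$$
\pi(u)=\frac12-\operatorname{arsinh}\Bigl(\sqrt e\,\bigl(u-\tfrac12-\delta\bigr)\Bigr).
$$
The phase-out covers a share $1-1/e$ of the population. Its maximum regret is about $0.092$, against $0.125$ for the best cutoff and $(1-\delta)^2/4$ for universal treatment.

#### 3.3.3 Binary Outcome Example

In Example 2, let $Y_1\in\{0,1\}$, and let the score $Y_0\in(0,1)$ be the probability of recovery under usual care. Suppose that $\mu_0\le\mu_1<1$. Let $a$ solve $a+\int_a^1Q_0=\mu_1$, and put $y^*=Q_0(a+)$. A minimax rule and its regret are
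$$
\pi=1-[Y_0-y^*]_+,\qquad R^*=\int_a^1Q_0(u)(1-Q_0(u))\,du.
$$
Above $y^*$, each additional percentage point of prognosis lowers the probability of treatment by one point.

### 3.4 Proportions of Winners and Losers

For Example 3, fix $\lambda>0$ and replace $\Delta$ in the definition of $\tau_P$ by
$$
h_\lambda(\Delta)=\mathbb 1\{\Delta>0\}-\lambda\mathbb 1\{\Delta<0\}.
$$
Let $\alpha(u)=\lambda F_1(Q_0(u)-)$ for $u>0$ and $\beta(u)=1-F_1(Q_0(u+))$ for $u<1$, with $\alpha(0)=\beta(1)=0$.

**Theorem 3 (Minimax regret for winners and losers).** *The minimax regret for $h_\lambda$ is*
$$
\min_{0\le a\le b\le1}\Bigl\{\alpha(a)+\frac{\lambda}{1+\lambda}(b-a)+\beta(b)\Bigr\}.\tag{6}
$$
*For any minimizer $(a,b)$, it is attained by treating with probability $1$ below $a$, probability $1/(1+\lambda)$ between $a$ and $b$, and probability $0$ above $b$.*

There are again three zones. Since the size of an effect no longer matters, the middle one is flat.

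## 4 Application: The Cost of Simpler Rules

### 4.1 How Much Does a Cutoff Lose?

Lotteries are not always allowed. For a cutoff $t$, define
$$
\Gamma_+(t)=\int_0^{1-t}[Q_1(1-r)-Q_0(t+r)]_+dr,\qquad
\Gamma_-(t)=\int_0^{t}[Q_0(t-r)-Q_1(r)]_+dr.
$$
These are the upper bounds of Kaji and Cao (2023, Theorem 2) on the gains forgone above $t$ and the losses incurred below $t$.

**Theorem 4 (The price of a cutoff).** *The rule $\mathbb 1\{u<t\}$ has maximum regret $\Gamma_+(t)+\Gamma_-(t)$. There is a $t$ with $\Gamma_+(t)=\Gamma_-(t)$, and any such cutoff has maximum regret at most $2R^*$. For some marginals, every deterministic rule has maximum regret at least $2R^*$.*

The factor two is familiar from a single binary decision (Manski, 2007). Two other natural rules have no such guarantee.

The *maximin cutoff* maximizes $L_1(t)-L_0(t)$. Let $Y_0$ be uniform on $\{0,1\}$ and $Y_1$ uniform on $\{\varepsilon,1+\varepsilon\}$, with $\varepsilon$ small. This rule treats everyone and has maximum regret $(1-\varepsilon)/2$. The cutoff $1/2$ has maximum regret $\varepsilon/2$.

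The *pointwise rule* applies Manski's fractional allocation separately to the identified interval of each $\tau_P(u)$. Let $Y_0\sim U(0,1)$, and let $Y_1$ equal $0$, $1/2$, and $1$ with probabilities $\varepsilon$, $1-2\varepsilon$, and $\varepsilon$. The pointwise rule is $1-u$. Evaluating (1) under independence shows that its maximum regret is at least $(1-2\varepsilon)/24$. The cutoff $1/2$ has maximum regret at most $\varepsilon$.

### 4.2 Estimated Marginals

Let $\hat\pi$ be minimax for quantile functions $\hat Q_0$ and $\hat Q_1$. Then
$$
R(\hat\pi)-R^*\le2\int_0^1\bigl(|\hat Q_0-Q_0|+|\hat Q_1-Q_1|\bigr).\tag{7}
$$
To see this, write the supremum in (1) over joint distributions of two uniform ranks. The integrand is 1-Lipschitz in $\Delta$, so changing the quantile functions changes every $R(\pi)$ by at most the integral in (7).

For an empirical quantile function from $n$ independent draws,
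$$
\mathbb E\int|\hat Q_j-Q_j|=\mathbb E\int|\hat F_j-F_j|\le n^{-1/2}\int\sqrt{F_j(1-F_j)}.
$$
The plug-in rule thus has expected excess regret $O(n^{-1/2})$ when the last integrals are finite. By (7), one may also smooth any marginals slightly and use Theorem 2 at an arbitrarily small loss.

## 5 Conclusion

The marginal distributions leave the effect at every rank unidentified, yet they determine a simple minimax regret policy. It gives priority to low control outcomes and is computed from a concave program in two variables.

We have assumed a binary treatment, no capacity constraint, and an unrestricted joint distribution. Relaxing any of these changes the game, as does a welfare function that weighs the sizes of gains and losses differently. Our results do not cover those cases.

## Appendix A: Proofs

We use two standard facts. First, for every event $E$,
$$
L_1(P(E))\le\mathbb E[Y_1\mathbb 1_E]\le\mu_1-L_1(1-P(E)).\tag{8}
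$$
Second, a real function on a product of compact convex subsets of topological vector spaces has a saddle point if it is continuous and convex in one argument and continuous and concave in the other (Sion, 1958).

The first lemma is a purification argument in the spirit of Dvoretzky, Wald, and Wolfowitz (1951).

**Lemma 1.** *Let $h(x)=x$ or $h=h_\lambda$. The maximum regret of $\pi$ for the welfare $h(\Delta)$ equals $\sup_P\mathbb E_P\,c(\pi(U),\Delta)$, where*
$$
c(q,x)=[h(x)]_+-qh(x)=(1-q)[h(x)]_++q[-h(x)]_+.
$$

*Proof.* Jensen's inequality gives "$\le$". For the converse, fix $P$ and $\varepsilon>0$. Partition $(0,1)$ into countably many Borel cells on which $\pi$ and $Q_0$ each vary by at most $\varepsilon$. Since $U$ is atomless, there is a Borel function $m$ such that $m(U)$ and $Y_1$ have the same conditional distribution on each cell of positive measure.

The distribution of $(U,m(U))$ belongs to $\mathcal P$. Under it, the effect is a function of $U$, so regret equals $\mathbb E\,c(\pi(U),m(U)-Q_0(U))$. We can couple it with $P$ so that the cells and the treated outcomes agree. This regret is therefore at least $\mathbb E_P\,c_\varepsilon(\pi(U),\Delta)$, where $c_\varepsilon$ is the infimum of $c$ over changes of at most $\varepsilon$ in each argument. As $c$ is nonnegative and lower semicontinuous on $[0,1]\times\mathbb R$, we have $c_\varepsilon\uparrow c$ as $\varepsilon\downarrow0$. Monotone convergence completes the proof. ∎

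Consequently,
$$
R(\pi)=\sup\mathbb E[(S-\pi(U))\Delta],\tag{9}
$$
where the supremum is over distributions of $(U,Y_1,S)$ with $S\in\{0,1\}$ and the given marginals. Under $P_s$, let $S$ indicate the branch $Y_1=f(U)$.

Let $\mathcal S^+\supset\mathcal S$ be the set of Borel functions $s$ with $p=s(1)\in[0,1]$ and $s(t)\in I(t,p)$ for all $t$. It contains every $s_{p,k}$, since these are upper semicontinuous. For $s\in\mathcal S^+$, define
$$
C(s)=\mu_1-p\mu_0+\int_{(0,1)}(s(t)-pt)\,dQ_0(t),\qquad \Phi(t,s)=C(s)-G(t,p,s(t)),
$$
and
$$
w(t)=p-s(t)\in[0,1-t],\qquad \ell(t)=t-s(t)\in[0,t].
$$
Then $C$ is affine and $\Phi$ is concave in $s$. The set $\mathcal S$ is convex and compact in the uniform norm, and $\Phi$ is continuous on $[0,1]\times\mathcal S$.

For $s\in\mathcal S$, integration by parts gives $C(s)=\mu_1-\int\sigma Q_0$. Hence
$$
\begin{aligned}
\Phi(t,s)&=\Bigl[\mu_1-L_1(1-w(t))-\int_t^1\sigma Q_0\Bigr]+\Bigl[\int_0^t(1-\sigma)Q_0-L_1(\ell(t))\Bigr]\\
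&=\int_t^1\sigma(f-Q_0)+\int_0^t(1-\sigma)(Q_0-g).
\end{aligned}\tag{10}
$$
In particular, $\Phi$ is absolutely continuous in $t$, with derivative $-\tau_{P_s}$.

**Lemma 2.** *For every $\nu$, we have $R(\pi_\nu)=\max_{s\in\mathcal S}\int\Phi(t,s)\,d\nu(t)$.*

*Proof.* Given a distribution in (9), put $s(t)=P(S=1,U\le t)$, so that $s\in\mathcal S$. The events $\{S=1,U\ge t\}$ and $\{S=0,U<t\}$ have probabilities $w(t)$ and $\ell(t)$. By (8) and (10),
$$
\mathbb E[(S-\mathbb 1\{U<t\})\Delta]\le\Phi(t,s).
$$
Under $P_s$, equality holds for all $t$ simultaneously. Integrate with respect to $\nu$ and use (9). ∎

We next characterize nature's best responses. Fix $\nu$ and $s\in\mathcal S$ with $0<p<1$. For $\bar s\in\mathcal S^+$, with corresponding $\bar p,\bar w,\bar\ell$, and for versions $\tilde f,\tilde g$, define
$$
D(\bar s)=C(\bar s)-C(s)+\int\bigl[\tilde f(\bar w-w)-\tilde g(\bar\ell-\ell)\bigr]d\nu.
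$$
We have $\tilde f\ge Q_1(1-p)$ and $\tilde g\le Q_1((1-p)+)$. Since $Y_1$ is integrable, $\tilde fw$ and $\tilde g\ell$ are bounded uniformly over versions. The integrand is thus bounded below, and $D$ is well defined in $(-\infty,\infty]$. Convexity of $L_1$ gives
$$
\int\Phi(t,\bar s)\,d\nu-\int\Phi(t,s)\,d\nu\le D(\bar s).\tag{11}
$$

**Lemma 3.** *The function $s$ maximizes $\int\Phi(t,\cdot)\,d\nu$ over $\mathcal S$ if and only if there are versions with $\int[(1-t)|\tilde f|+t|\tilde g|]\,d\nu<\infty$ such that $M$ in (4) satisfies $M\ge Q_0$ a.e. on $\{\sigma>0\}$ and $M\le Q_0$ a.e. on $\{\sigma<1\}$.*

*Proof.* Under the integrability condition, Fubini's theorem gives
$$
D(\bar s)=\int_0^1(M-Q_0)(\bar\sigma-\sigma)\,du,\qquad\bar s\in\mathcal S.\tag{12}
$$
Sufficiency follows from (11).

Conversely, let $s$ be a maximizer. By monotone convergence, the directional derivative of $\int\Phi\,d\nu$ at $s$ toward $\bar s\in\mathcal S$ is the minimum of $D(\bar s)$ over versions. This minimum is therefore nonpositive. We need one pair of versions that works for all $\bar s$.

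Write $\tilde f=(1-\theta_1)f+\theta_1f^+$ and $\tilde g=(1-\theta_2)g+\theta_2g^+$, where $f^+$ and $g^+$ are the largest versions. The functions $\theta$ with values in $[0,1]^2$ form a weakly compact convex subset of $L^2(\nu;\mathbb R^2)$. Define $D_n$ by capping $f,f^+$ above at $n$ in the term $\tilde f\bar w$, and capping $g,g^+$ below at $-n$ in the term $\tilde g\bar\ell$. Then $D_n\uparrow D$, and $D_n$ is finite, affine, and continuous in each of $\theta$ and $\bar s$.

By the minimax theorem, the sets $\{\theta:D_n(\bar s)\le0\text{ for all }\bar s\in\mathcal S\}$ are nonempty. They are compact and decreasing, so they have a common point. At that point, $D\le0$ on $\mathcal S$. Taking $\bar s(t)=t$ and $\bar s(t)=0$ yields the integrability condition. Now (12) yields the sign conditions. ∎

**Proof of Theorem 1.** By Lemma 2 and the minimax theorem,
$$
v:=\max_{s\in\mathcal S}\min_t\Phi(t,s)=\min_\nu R(\pi_\nu).
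$$
The maximizers form a compact set. Choose one, $s$, with the largest $\int_0^1s$, and let $\nu$ be any minimizer. Then $s$ maximizes $\int\Phi\,d\nu$, and $\nu$ is carried by the nonempty closed set $A=\{t:\Phi(t,s)=v\}$.

*Step 1: the set $A$ is an interval.* Under $P_s$, (1) gives
$$
\mathbb E[(S-\pi_\nu(U))\Delta]=v\ge\mathbb E\bigl[[\Delta]_+-\pi_\nu(U)\Delta\bigr].
$$
So $S\Delta=[\Delta]_+$ almost surely, and both integrands in the last line of (10) are nonnegative a.e.

Let $[t_1,t_2]\subset[0,1]$ be disjoint from $A$. Put $\hat s(t)=\min\{s(t_1)+t-t_1,\ s(t_2)\}$ on this interval and $\hat s=s$ elsewhere. Then $\hat s\in\mathcal S$, $\hat s\ge s$, and $\hat s(1)=p$. Replace $s$ by $s+\varepsilon(\hat s-s)$. This does not decrease $C$, so it does not decrease $\Phi$ outside $[t_1,t_2]$. Inside, $\Phi$ stays above $v$ for small $\varepsilon$. The choice of $s$ thus forces $\hat s=s$.

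Each component of $[0,1]\setminus A$ therefore consists of a piece on which $\sigma=1$, followed by a piece on which $\sigma=0$. By (10), $\Phi(\cdot,s)$ is nonincreasing on the first piece and nondecreasing on the second. But $\Phi>v$ throughout the component. So the first piece has length zero if the left endpoint is in $A$, and the second has length zero if the right endpoint is in $A$. No component can have both endpoints in $A$. Hence $A=[a,b]$, with $\sigma=1$ on $(0,a)$ and $\sigma=0$ on $(b,1)$.

*Step 2: optimality among all rules.* Write $\tau=\tau_{P_s}$. Step 1 and (10) give the signs in (ii). For every rule $\pi$, evaluating (9) at $P_s$ gives
$$
R(\pi)\ge\mathbb E[S\Delta]-\int_0^1\pi\tau\ge\mathbb E[S\Delta]-\int_0^a\tau=\Phi(a,s)=v.\tag{13}
$$
So $R^*=v$ and $\pi_\nu$ is minimax. The objective in (3) is at most $R(\pi_\nu)$ by (1), and it equals $v$ at $P_s$. This proves (ii).

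Under independence, the objective in (3) is positive by overlap, so $v>0$. By (10), the cases $a=b$, $p=0$, and $p=1$ would give $\Phi=0$ at $t=a$, $t=0$, and $t=1$, respectively. Hence $a<b$ and $0<p<1$.

*Step 3: the form of $s$.* Let $k=C(s)-v$. Then $G(t,p,s(t))\le k$, with equality exactly on $[a,b]$. Thus $(p,k)\in\mathcal K$ and $s\le s_{p,k}$. Outside $[a,b]$, we have $s(t)=\min\{t,p\}=s_{p,k}(t)$.

Suppose that $z=s_{p,k}(t_0)>s(t_0)$ for some $t_0\in[a,b]$. Then
$$
0\ge G(t_0,p,z)-G(t_0,p,s(t_0))=\int_{s(t_0)}^z[Q_1(1-p+r)-Q_1(t_0-r)]\,dr.
$$
The integrand is nonnegative, so $Q_1$ is constant on $(t_0-z,\,1-p+z)$. Put
$$
\hat s(t)=\max\{s(t),\ \min\{z,\,z+t-t_0\}\}.
$$
This function is in $\mathcal S$ and has $\hat s(1)=p$. For $s(t)<r<\hat s(t)$, both $t-r$ and $1-p+r$ lie in the interval of constancy. Hence $G(t,p,\hat s(t))=G(t,p,s(t))$ for all $t$, while $C(\hat s)\ge C(s)$. So $\hat s$ is a maximizer with a larger integral, a contradiction. This proves (i) and $V(p,k)=v$.

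*Step 4: the minimax rules.* Apply Lemma 3 to $(\nu,s)$. Let $u$ be a point of differentiability of $s$ that is not an atom of $\nu$.

If $\sigma(u)>0$, then $s(t)<s(u)$ for every $t<u$. So $\tilde f(t)\le f(u)$ for such $t$, and $\tilde g\le Q_1((1-p)+)\le f(u)$ everywhere. If $\sigma(u)<1$, then $\ell(t)>\ell(u)$ for every $t>u$. So $\tilde g(t)\ge g(u)$ for such $t$, and $\tilde f\ge Q_1(1-p)\ge g(u)$ everywhere. Therefore
$$
M\le f\ \text{ a.e. on }\{\sigma>0\},\qquad M\ge g\ \text{ a.e. on }\{\sigma<1\}.\tag{14}
$$
These inequalities are strict if $Q_1$ is strictly increasing.

On $(a,b)$ we have $\sigma f+(1-\sigma)g=Q_0$ a.e. Where $\sigma=1$, it follows that $Q_0\le M\le f=Q_0$. Where $\sigma=0$, it follows that $Q_0\ge M\ge g=Q_0$. Where $0<\sigma<1$, Lemma 3 gives $M=Q_0$ directly. Lemma 3 also gives the required inequalities on $(0,a)$ and $(b,1)$. Since $M$ and $Q_0$ are left-continuous, these a.e. relations hold everywhere on the three intervals.

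As $\nu$ was an arbitrary minimizer, this proves necessity in (iii). Conversely, the conditions in (iii) and Lemmas 2 and 3 give $R(\pi_\nu)=\int\Phi(t,s)\,d\nu=v$.

*Step 5: dropping the slope constraints.* Let $N=Q_0-M$. Since $M$ is constant on $(0,a]$ and on $(b,1)$, Step 4 shows that $N$ is nondecreasing on $(0,1)$ and zero on $(a,b)$. Thus
$$
\int_0^1N\,du=\int_{[b,1)}(1-t)\,dN-\int_{(0,a]}t\,dN.
$$
Take any $\bar s\in\mathcal S^+$, and put $\eta(t)=\bar s(t)-s(t)-t(\bar p-p)$. Then $|\eta(t)|\le2\min\{t,1-t\}$, and the integrand in $D(\bar s)$ equals
$$
(\bar p-p)[(1-t)\tilde f+t\tilde g]-\eta\,(\tilde f-\tilde g).
$$
By (4), $dM=(\tilde f-\tilde g)\,d\nu$ on $(0,1)$ and $\int_0^1M=\int[(1-t)\tilde f+t\tilde g]\,d\nu$. Using also $s(t)=t$ on $(0,a]$ and $s(t)=p$ on $[b,1)$, we obtain
$$
D(\bar s)=-(\bar p-p)\int_0^1N\,du+\int_{(0,1)}\eta\,dN
=-\int_{(0,a]}\bar\ell\,dN-\int_{[b,1)}\bar w\,dN\le0.
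$$
For any $(\bar p,\bar k)\in\mathcal K$, apply this and (11) to $\bar s=s_{\bar p,\bar k}$:
$$
V(\bar p,\bar k)=C(\bar s)-\bar k\le\int\Phi(t,\bar s)\,d\nu\le\int\Phi(t,s)\,d\nu=v.\tag{15}
$$
Hence $\max V=R^*$.

For each $t$, the constraints defining $s_{p,k}(t)$ are jointly convex in $(p,k,z)$. So $s_{p,k}(t)$ is concave in $(p,k)$, and so is $V$.

Finally, if $F_1$ is continuous, $L_1$ is strictly convex. Equality in (15) forces equality in (11), so $\bar w=w$ and $\bar\ell=\ell$ for $\nu$-a.e. $t$. It also forces $G(t,\bar p,\bar s(t))=\bar k$ for $\nu$-a.e. $t$. Since $p=t-\ell(t)+w(t)$, we get $\bar p=p$, and then $\bar k=k$. ∎

**Proof of Theorem 2.** Since $Q_1$ is strictly increasing, (14) is strict. The chains of inequalities in Step 4 then rule out $\sigma\in\{0,1\}$, so $0<\sigma<1$ a.e. on $(a,b)$. Also, $\tau=f-Q_0\ge f-M>0$ a.e. on $(0,a)$, and likewise $\tau<0$ a.e. on $(b,1)$.

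Let $\pi$ be any minimax rule. Equality holds throughout (13). The second equality gives $\pi=1$ a.e. on $(0,a)$ and $\pi=0$ a.e. on $(b,1)$.

By the first equality and (9), $P_s$ maximizes $\mathbb E[ZY_1]$ over couplings of $Z=S-\pi(U)$ and $Y_1$. Hoeffding's covariance identity then shows that their joint cdf is the upper Fréchet bound, so $Z$ and $Y_1$ are comonotone. On $\{S=1\}$, $U$ has a positive density on $(a,b)$, and $Y_1=f(U)$ is strictly increasing there. Hence $\pi$ agrees a.e. with a nonincreasing function. We may write $\pi=\pi_\nu$ and use Theorem 1(iii).

On $(a,b)$, we have $dQ_0=(\tilde f-\tilde g)\,d\nu$ and $0<\tilde f-\tilde g<\infty$. So $\nu$ has no atoms there. As $s$ and $\ell$ are strictly increasing on $(a,b)$, the versions differ from $f$ and $g$ at only countably many points. This gives (5).

If $a>0$, then $\tilde f(a)>\tilde g(a)$ and
$$
(\tilde f(a)-\tilde g(a))\,\nu(\{a\})=M(a+)-M(a)\le Q_0(a+)-Q_0(a)=0.
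$$
So $\nu(\{a\})=0$. The same calculation gives $\nu(\{b\})=0$ if $b<1$. Thus $\pi$ is continuous, and either boundary condition determines it from (5).

If $(a,b)=(0,1)$, then $\tau=0$ a.e., so $\mu_1=\mu_0$. Adding a constant to a rule then leaves (1) unchanged. ∎

**Proof of Theorem 3.** The functions $\alpha$ and $\beta$ are lower semicontinuous, so the minimum in (6) is attained. Call it $m$, and let $\kappa=\lambda/(1+\lambda)$. For the proposed rule, the expectation in Lemma 1 is at most
$$
\lambda P(\Delta<0,\,U<a)+\kappa(b-a)+P(\Delta>0,\,U>b)\le\alpha(a)+\kappa(b-a)+\beta(b)=m.
$$

For the lower bound, put
$$
\rho(u)=\min\Bigl\{m,\ \min_{0\le t\le u}[\alpha(t)+\kappa(u-t)]\Bigr\}.
$$
Since $\alpha$ is nondecreasing, $\rho$ is nondecreasing and $\kappa$-Lipschitz. By (6), $m-\beta\le\rho\le\alpha$, with $\rho(0)=0$ and $\rho(1)=m$.

Fix $\varepsilon>0$. Given $U=u$, assign the treated rank $\rho(u)/\lambda-\varepsilon$ with probability $\rho'(u)/\lambda$, and the treated rank $1-m+\rho(u)+\varepsilon$ with probability $\rho'(u)$. These probabilities sum to at most one. Discard assignments outside $(0,1)$, which have mass at most $\varepsilon$ in each branch. The remaining ones fill two intervals of treated ranks with density one, and the intervals are disjoint because $m\le\kappa$. They therefore extend to an element of $\mathcal P$.

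In the first branch, the treated rank is strictly below $F_1(Q_0(u)-)$, so $\Delta<0$. In the second, it is strictly above $F_1(Q_0(u))$, so $\Delta>0$. By Lemma 1, every rule has maximum regret at least
$$
\int_0^1[(1-\pi)\rho'+\pi\rho']\,du-(1+\lambda)\varepsilon=m-(1+\lambda)\varepsilon.
$$
Let $\varepsilon\downarrow0$. ∎

**Proof of Theorem 4.** Since $Q_0$ is nondecreasing, the first bracket in (10) is at most
$$
\int_0^{w(t)}[Q_1(1-r)-Q_0(t+r)]\,dr\le\Gamma_+(t).
$$
Likewise, the second is at most $\Gamma_-(t)$. By Lemma 2, the cutoff has maximum regret at most $\Gamma_+(t)+\Gamma_-(t)$.

Now let $Y_1=Q_1(t-U)$ for $U<t$ and $Y_1=Q_1(1+t-U)$ for $U>t$. The total gain of winners above $t$ is $\Gamma_+(t)$, and the total loss of losers below $t$ is $\Gamma_-(t)$. By (1), the upper bound is exact. The same distribution shows that a nonincreasing minimax rule $\pi$ satisfies
$$
R^*\ge(1-\pi(t))\Gamma_+(t)+\pi(t)\Gamma_-(t),
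$$
with $\pi$ extended to the endpoints by its limits. The functions $\Gamma_\pm$ are continuous and $\Gamma_+(1)=\Gamma_-(0)=0$, so they agree at some $t$. At any such $t$, their sum is at most $2R^*$.

For sharpness, let $Y_0$ be uniform on $\{0,1/2,1\}$ and $Y_1$ uniform on $\{0,1\}$. By (1), the rule $1-Y_0$ has maximum regret $1/12$. Against a deterministic rule, give $Y_1=0$ to the treated members of the middle group and $Y_1=1$ to its untreated members. This is feasible because the group has mass $1/3$, and it produces regret at least $1/6$. ∎

**Verification of the examples.** In the uniform example, put $z=u-\frac12-\delta$ and $d=\sqrt{z^2+1/e}$. Define $s(u)=u$ below $a$, $s(u)=\delta+(z+d)/2$ on $[a,b]$, and $s(u)=\frac12+\delta$ above $b$. Then $s\in\mathcal S$, and on $(a,b)$,
$$
f=u+\frac{d-z}2,\qquad g=u-\frac{d+z}2,\qquad\sigma=\frac{d+z}{2d}.
$$
So $\tau_{P_s}$ equals $1/2$, $0$, and $-1/2$ on the three zones, and $\Phi(\cdot,s)$ is minimized on $[a,b]$.

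Let $\nu$ have density $1/d$ on $(a,b)$. Its total mass is one, $\pi_\nu$ is the stated rule, and $\int g\,d\nu=a$. Since $f-g=d$, the function $M$ equals $a$, $u$, and $b$ on the three zones. By Lemmas 2 and 3, $R(\pi_\nu)=\min_t\Phi(t,s)\le v=R^*$. The value is
$$
\Phi(a,s)=\int_a^b\frac{d^2-z^2}{4d}\,du=\frac1{4e}.
$$
The values for cutoffs follow from Theorem 4.

In the binary example, $[\Delta]_+-\pi\Delta+y^*Y_1$ is at most $y^*$ when $U<a$, and equals $Y_0(1-Y_0)+y^*Y_0$ when $U>a$. Taking expectations and using the definition of $a$ gives $R(\pi)\le\int_a^1Q_0(1-Q_0)$. The objective in (3) attains this value when $Y_1=1$ below $a$ and $Y_1$ is Bernoulli with mean $Y_0$ above $a$. ∎
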